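# The computational cost of indication, monotonicity, and homogeneity in Data Envelopment Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Färe and Lovell asked that an input efficiency measure should indicate efficiency, be strictly monotone, and be homogeneous. Such measures exist on the technologies of Data Envelopment Analysis, but the standard models lack at least one of these properties. The paper determines when all three can be computed, for positive data and for measures that depend only on the input vector and the input set.

With at most three inputs, we construct such a measure from a bounded number of linear programmes. With four or more inputs and an unrestricted number of outputs, *every* such measure is NP-hard to evaluate, even if the inefficiency is required only to within a factor of two. A polynomial-time measure then exists if and only if P = NP. These results hold under all four standard types of returns to scale.

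For graph measures under variable returns to scale we prove an unconditional bound. A model that sees the data only through standard summary statistics and convex programmes over the technology needs, in the worst case, a number of programmes exponential in the number of inputs and outputs.

## 1. Introduction

Data Envelopment Analysis (DEA) builds a polyhedral technology from observed Decision Making Units (DMUs) and scores each unit by solving a mathematical programme. Models are commonly compared by the desirable properties of their scores. The oldest list is due to Färe and Lovell (1978). The score should equal one exactly for the efficient units (*indication*), fall when an input grows (*strict monotonicity*), and halve when all inputs double (*homogeneity*).

The list has been hard to meet. The radial measure of Farrell (1957) lacks indication, the Russell measure of Färe and Lovell (1978) lacks homogeneity, and the hybrid of Zieschang (1984) lacks monotonicity. Bol (1986) proved that no measure meets the list on all technologies. Dmitruk and Koshevoy (1991) characterised the technologies on which such a measure exists. Russell and Schworm (2009) noted that DEA technologies are among them, confirmed that the three classical measures still fail there, and called for a search for one that succeeds.

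Later work has organised the known models without ending this search. Russell and Schworm (2011, 2018) showed that indication conflicts with continuity in the technology, and divided the measures into slacks-based and path-based ones. Halická, Trnovská, and Černý (2024) tested a general scheme of path-based models against ten properties. In their scheme, homogeneity is rare and indication usually fails, but they found no trade-off between the two. Halická et al. (2025) described a narrow class of technologies and directions for which these models regain indication and strict monotonicity. Hori and Sekitani (2026) obtain these two properties from a series of linear programmes, on technologies whose weakly and strongly efficient frontiers coincide.

This paper shows that a trade-off does exist and that it is computational. We work with positive data and, following the axiomatic literature, regard an input measure as a function of the input vector and the input set. The results are as follows.

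- With four or more inputs and an unrestricted number of outputs, every measure with indication, weak monotonicity, and homogeneity is NP-hard to evaluate to within a factor of two in the inefficiency (Theorem 1).
- With at most three inputs, an explicit measure has all the Färe–Lovell properties and takes a bounded number of linear programmes (Theorem 2).
- In general, such a measure can be computed in polynomial time with an NP oracle, and without the oracle if the number of outputs is fixed (Theorem 3).

Consequently, for four or more inputs, the search proposed by Russell and Schworm has a polynomial-time solution if and only if P = NP. We also treat two wider classes, namely input measures that may depend on the whole data set (Theorem 4) and graph measures (Theorem 5).

The difficulty in Theorem 1 is that the measure is not specified. Indication requires an inefficient unit to score below one, but says nothing about how far below. We therefore let the measure set its own scale. We first evaluate it on a reference technology, and then hide an efficient point closer to the evaluated unit than the returned inefficiency allows. The hidden point is present exactly when a given graph has a clique.

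Several ingredients have precedents. The conflict between indication and nearby efficient points goes back to Bol (1986). Hardness of polyhedral containment was studied by Freund and Orlin (1985). Polytopes whose shadows follow a parabola were used by Matsui (1996) and Gärtner et al. (2013), and our version is a many-digit form of the sawtooth expansion of $t^2$ used by Yarotsky (2017). Theorem 3 combines the enlargement of the technology in Dmitruk and Koshevoy (1991) with the familiar lower bounds on multipliers (see Ali and Seiford, 1993). To our knowledge, no earlier lower bound applies to all measures satisfying the axioms.

Section 2 fixes the terminology. Section 3 constructs the technologies used in the reduction. Section 4 contains the main results, and Section 5 the two extensions. Section 6 concludes. The more technical proofs are in Appendix A.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1$ is a vector of ones. There are $n$ DMUs with $m$ inputs and $s$ outputs, arranged in matrices $X$ and $Y$ with columns $x_j$ and $y_j$. All data are positive.

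### 2.1. Technology set and input sets

The technology with variable returns to scale (VRS) is
$$\mathcal T=\{(x,y): X\lambda\le x,\ Y\lambda\ge y,\ \lambda\ge0,\ \mathbf 1^T\lambda=1\}.$$
Replacing the last condition by $\mathbf 1^T\lambda\le1$ or $\mathbf 1^T\lambda\ge1$, or dropping it, gives non-increasing, non-decreasing, or constant returns to scale (CRS), respectively.

An *input set* is a non-empty set $L=\{x:(x,y_o)\in\mathcal T\}$ with $y_o>0$. It is a polyhedron in the open positive orthant, with recession cone $\mathbb R^m_+$. A vector $x\in L$ is *efficient* if no other $x'\in L$ satisfies $x'\le x$. The efficient vectors form the set $\operatorname{Eff}L$, and every $x\in L$ is dominated by one of them.

### 2.2. Efficiency measures and their desirable properties

An *input efficiency measure* assigns a real number $\theta(x;L)$ to each input set $L$ and each $x\in L$. In particular, two data sets that generate the same input set give the same scores. We consider the following properties.

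- **(I) Indication.** $\theta(x;L)=1$ if and only if $x\in\operatorname{Eff}L$.
- **(M) Monotonicity.** If $x\le x'$, then $\theta(x;L)\ge\theta(x';L)$.
- **(SM) Strict monotonicity.** If $x\le x'$ and $x\ne x'$, then $\theta(x;L)>\theta(x';L)$.
- **(H) Homogeneity.** $\theta(\mu x;L)=\mu^{-1}\theta(x;L)$ for $\mu\ge1$.

These are the input-oriented forms of (P2), (P7), (P8), and (P10) in Halická et al. (2024). A *Färe–Lovell measure* is one with (I), (SM), and (H). Our lower bound uses (M) and (H) only through a weaker property.

- **(N) Proximity.** One has $\theta\le1$, and there is a positive integer $C$, independent of $L$, such that
$$1-\theta(x;L)\le C\|x-\hat x\|_\infty$$
whenever $x\in L$ and $\hat x\in\operatorname{Eff}L$ both lie in $[1,3]^m$.

**Lemma 1.** *Properties (I), (M), and (H) imply (N) with $C=1$.*

*Proof.* Every $x\in L$ is dominated by an efficient vector, so $\theta\le1$. Put $\delta=\|x-\hat x\|_\infty$. Since $\hat x\ge\mathbf 1$, we have $x\le(1+\delta)\hat x$. Hence $\theta(x;L)\ge(1+\delta)^{-1}\ge1-\delta$. ∎

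**Remark 1.** The same argument gives (N) if (H) is replaced by homogeneity of another negative degree, or by the translation property $\theta(x+t\mathbf 1;L)=\theta(x;L)-t$ of directional distance functions. Also, one minus the distance to $\operatorname{Eff}L$, in any fixed norm, satisfies (I) and (N).

### 2.3. The cost of evaluating a measure

An algorithm receives rational data of binary length $\ell$ and an observed unit $(x_o,y_o)$ with input set $L$. We say that it *evaluates* $\theta$ if it returns a fraction $r$, with numerator and denominator written in binary, such that
$$\tfrac12\bigl(1-\theta(x_o;L)\bigr)\le r\le2\bigl(1-\theta(x_o;L)\bigr).\tag{1}$$
This asks for little more than the leading digit of the inefficiency. A relative tolerance is appropriate because a fixed absolute tolerance would not reveal indication. The algorithms in Theorems 2 and 3 return the exact score.

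Any two of (I), (M), and (H) are cheap. The Farrell measure has (M) and (H), the Russell measure has (I) and (SM), and the Zieschang measure has (I) and (H). Each takes one or two linear programmes.

We use the standard facts on linear programming in Schrijver (1986). We also use that deciding whether a graph has a clique of size $\kappa$ is NP-complete (Karp, 1972), and W[1]-complete with parameter $\kappa$ (Downey and Fellows, 1995).

## 3. A technology with a hidden efficient point

Let $G$ be a simple graph on $\{1,\dots,N\}$ with at least one edge, and let $3\le\kappa\le N$. Put
$$k=\binom\kappa2,\qquad B=4N^2,\qquad\gamma=B^{-2k-2}.$$

### 3.1. Two polytopes above a parabola

Consider arrays $\pi=(\pi_{iv})$, $i=1,\dots,K$, $v=0,\dots,B$, whose rows are probability vectors. Let $V_i$ be a random variable distributed according to row $i$, and put
$$t_i=\mathbb E V_i/B,\qquad p_i=\Pr(V_i\text{ is odd}).$$
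Let $\Pi_K$ be the polytope of arrays with $t_{i+1}=p_i$ for all $i<K$. On $\Pi_K$ define the linear functions
$$t(\pi)=t_1,\qquad h(\pi)=\sum_{i=1}^KB^{-2i}\bigl(\mathbb EV_i^2-p_i\bigr)+B^{-2K}p_K.$$

**Lemma 2.** *Let $\Delta_i=\operatorname{Var}V_i-p_i(1-p_i)$. On $\Pi_K$ one has $\Delta_i\ge0$ and*
$$h-t^2=\sum_{i=1}^KB^{-2i}\Delta_i+B^{-2K}p_K(1-p_K).\tag{2}$$
*For every $\tau\in[0,1]$, some $\pi\in\Pi_K$ has $t(\pi)=\tau$ and $h(\pi)\le\tau^2+B^{-2K}/4$.*

*Proof.* We have $\mathbb EV_i^2-p_i=\Delta_i+B^2t_i^2-p_i^2$. Since $p_i=t_{i+1}$, the sum defining $h$ telescopes to (2). If $V_i'$ is an independent copy of $V_i$, then
$$\Delta_i=\tfrac12\,\mathbb E\bigl[(V_i-V_i')^2-\mathbb 1\{V_i-V_i'\text{ is odd}\}\bigr].\tag{3}$$
Thus $\Delta_i\ge0$, with equality when $V_i$ is supported on two consecutive integers.

For the last claim, start with $t_1=\tau$. Successively choose $V_i$ supported on two consecutive integers with mean $Bt_i$, and put $t_{i+1}=p_i$. All $\Delta_i$ vanish, and (2) gives the bound. ∎

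Our first polytope is $P=\Pi_{k+1}$. The second, $Q\subseteq\Pi_k$, encodes the graph.

Index the $k$ rows by the pairs $\alpha<\beta$ of *positions* in $\{1,\dots,\kappa\}$. Give each ordered pair $(u,u')$ of adjacent vertices the code $c(u,u')=4(N(u-1)+u'-1)$. In $Q$, each $V_i$ may take only the values $c(u,u')$ and $c(u,u')+1$ for such pairs. The value of $V_i$ then determines a pair $(u,u')$. We say that row $(\alpha,\beta)$ *proposes* $u$ for position $\alpha$ and $u'$ for position $\beta$. Finally, for each position, we require the expected number of the proposed vertex to be the same in all rows involving that position.

**Lemma 3.** *If $G$ has a clique of size $\kappa$, then $h=t^2$ at some point of $Q$. Otherwise, $h\ge t^2+2\gamma$ throughout $Q$.*

*Proof.* Given a clique, assign its vertices to the positions, and let $c_i$ be the resulting code in row $i$. Support $V_i$ on $\{c_i,c_i+1\}$. Take $p_k=0$ and, working backwards, $p_i=(c_{i+1}+p_{i+1})/B\in[0,1]$. This array lies in $Q$, and the right-hand side of (2) vanishes.

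Now let $\pi\in Q$. Let $\omega_i$ be the probability that $V_i$ and $V_i'$ determine different pairs. Values belonging to different pairs differ by at least 3, so (3) gives $\Delta_i\ge4\omega_i$.

Suppose that $\omega_i<1/(2N)$ for every $i$. The largest entry of a probability vector is at least the sum of the squared entries. Hence the most probable pair in each row has probability greater than $1-1/(2N)$. Each expected vertex number then differs by less than $1/2$ from the corresponding entry of that pair. The most probable pairs therefore agree on the vertex proposed for each position, and these vertices form a clique.

If there is no clique, some row must thus have $\Delta_i\ge2/N$. By (2), $h-t^2\ge2B^{-2k}/N\ge2\gamma$. ∎

### 3.2. Geometric interpretation

We turn the two polytopes into sets of directions in a four-dimensional input space:
$$g(\pi)=\begin{cases}(1,\,-t,\ h+t-1+\gamma,\ 0),&\pi\in P,\\ (1,\,-t,\ h+t-1,\ 0),&\pi\in Q.\end{cases}$$
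Let $a=(2,2,2,1)$ and $x_o=(2,2,2,2)$. Let $\rho>0$ satisfy $\rho\|g(\pi)\|_\infty\le1$ on $P$ and $Q$; its value is fixed in Section 3.3. For $\eta\in[0,1]$ define
$$L_\eta=\operatorname{conv}\Bigl(\{a\}\cup\bigl(a+\rho g(P)\bigr)\cup\bigl(x_o+\eta\rho g(Q)\bigr)\Bigr)+\mathbb R^4_+.\tag{4}$$
The vector $x_o$ is dominated by $a$. It lies on an unbounded edge of $L_0$ at which many facets meet. The question is whether the small copy of $g(Q)$ placed at $x_o$ protrudes through one of them.

**Lemma 4.** *Let $0<\eta\le1$.*

*(a) If $G$ has no clique of size $\kappa$, then $L_\eta=L_0$.*

*(b) If $G$ has such a clique, then some $\hat x\in\operatorname{Eff}L_\eta$ satisfies $\|\hat x-x_o\|_\infty\le\eta$.*

*Proof.* Since $x_o\ge a$, the set $L_0$ is generated by the first two sets in (4) alone. In particular, $L_0\subseteq L_\eta$.

(a) Let $\pi\in Q$ and $\tau=t(\pi)$. By Lemmas 2 and 3, some $\pi'\in P$ has $t(\pi')=\tau$ and
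$$h(\pi')+\gamma\le\tau^2+\tfrac54\gamma\le h(\pi).$$
Hence $g(\pi')\le g(\pi)$, and
$$x_o+\eta\rho g(\pi)\ge(1-\eta)a+\eta\bigl(a+\rho g(\pi')\bigr)\in L_0.$$

(b) By Lemma 3, take $\pi^*\in Q$ with $t(\pi^*)=\tau$ and $h(\pi^*)=\tau^2$. Consider the positive price vector
$$w=\bigl(1+\tau^2-\gamma,\ 1+2\tau,\ 1,\ \eta\rho\gamma/2\bigr).$$
For $\pi\in P$, Lemma 2 gives
$$w^Tg(\pi)=h-2\tau t+\tau^2\ge(t-\tau)^2\ge0.$$
So every point of the first two sets in (4) costs at least $w^Ta$. On the other hand, $w^Tg(\pi^*)=-\gamma$, and therefore
$$w^T\bigl(x_o+\eta\rho g(\pi^*)\bigr)=w^Ta-\eta\rho\gamma/2.$$
The minimum cost over $L_\eta$ is thus attained at a point $\hat x$ of the third set. This point is efficient because $w>0$, and it lies within $\eta$ of $x_o$. ∎

### 3.3. The data

We now realise $L_\eta$ as an input set, using the usual description of the convex hull of a union of polytopes (Balas, 1998). Introduce one DMU with input vector $a$, and one DMU for each permitted entry $(i,v)$ of the arrays in $P$ and in $Q$. The latter form two blocks.

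In a block with $K$ rows, represent $\pi$ by the intensities $\lambda_{iv}=\pi_{iv}/K$, which sum to one. The remaining conditions on $\pi$ are homogeneous linear equations in these intensities:

- all rows have the same sum;
- $\sum_vv\lambda_{i+1,v}=B\sum_{v\text{ odd}}\lambda_{iv}$ for $i<K$;
- in the block of $Q$, the expected vertex numbers agree.

Write the equations of both blocks together as $A\lambda=0$, with a zero column for the DMU $a$. The matrix $A$ has $q\le3\kappa^2$ rows and integer entries of absolute value at most $B$.

The functions $t$ and $h$ are linear in the intensities, with coefficients in $[0,K]$. Consequently, $g(\pi)=\sum\lambda_{iv}g_{iv}$ for explicit vectors $g_{iv}$ with fourth component zero and $\|g_{iv}\|_\infty\le M:=2(k+1)$. Put
$$H=(B+1)\,q\,q!\,B^q,\qquad\rho=1/(MH).$$
The DMUs of the two blocks receive the inputs $a+\rho g_{iv}$ and $x_o+\eta\rho g_{iv}$, respectively. The outputs are
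$$y_j=(B+1)\mathbf 1+\begin{pmatrix}A_j\\-A_j\end{pmatrix},\qquad y_o=(B+1)\mathbf 1,$$
where $A_j$ is column $j$ of $A$.

Finally, add $(x_o,y_o)$ as an observed unit. It is dominated by the DMU $a$, so it does not change the technology. Call this data set $\mathcal D_\eta$. All its inputs lie in $[1,3]$, all its outputs are positive, and $s\le6\kappa^2$. For rational $\eta$, it can be written down in time polynomial in $N$ and the length of $\eta$.

**Lemma 5.** *Under each of the four types of returns to scale, the input set of $y_o$ in $\mathcal D_\eta$ is $L_\eta$.*

The proof is in Appendix A.

## 4. The cost of the three properties

### 4.1. Four or more inputs

**Theorem 1.** *Fix $m\ge4$ and a type of returns to scale. Let $\theta$ be an input efficiency measure with (I) and (N). In particular, $\theta$ may be any measure with (I), (M), and (H).*

*(a) If $\theta$ can be evaluated in polynomial time, then $\mathrm P=\mathrm{NP}$.*

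*(b) If $\theta$ can be evaluated in time $f(s)\,\ell^{O(1)}$ for a computable function $f$, then $\mathrm{FPT}=\mathrm W[1]$.*

*Proof.* Let $m=4$. Given $G$ and $\kappa$, run the algorithm on $\mathcal D_0$, and call the answer $r_0$. The vector $x_o$ is not efficient in $L_0$, so $r_0>0$. Put
$$\eta=\min\{1,\ r_0/(16C)\}.$$
Run the algorithm again on $\mathcal D_\eta$, and call the answer $r$.

If there is no clique, the two data sets have the same input set, by Lemmas 4(a) and 5. The score is then the same, and (1) gives $r\ge r_0/4$.

If there is a clique, then Lemma 4(b) and (N) give $1-\theta(x_o;L_\eta)\le C\eta$. Hence $r\le2C\eta\le r_0/8$.

Comparing $r$ with $r_0$ therefore decides whether a clique exists. The length of $r_0$ is at most the running time of the first call. So the whole procedure takes polynomial time in case (a). In case (b), it takes time $f'(\kappa)N^{O(1)}$ for a computable $f'$, because $s\le6\kappa^2$.

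For $m>4$, give every DMU $m-4$ further inputs equal to one. The proof of Lemma 5 is unchanged and yields the input set $L_\eta\times[1,\infty)^{m-4}$. The same argument applies. ∎

**Remark 2.** By Section 2.3, none of (I), (M), and (H) can be omitted. Recognising an efficient vector takes only one linear programme. What is hard is to certify that a given inefficient vector has no efficient vector close to it. Under (I) and (N), every score below one is such a certificate.

### 4.2. At most three inputs

With three inputs, an unbounded edge of $L$ lies in only two facets. This allows us to correct the Farrell measure using only nearby edges.

Rescale the inputs so that $\min_{x\in L}x_i=1$ for each $i$. For $x>0$ let
$$D(x)=\max\{\mu>0:x/\mu\in L\}$$
be the reciprocal of the Farrell measure. This function is concave, piecewise linear, non-decreasing, and homogeneous of degree one.

Write $x=(\xi,x_3)$. Let $\bar L$ be the projection of $L$ onto the first two inputs, and let $\bar D$ be the corresponding function for $\bar L$. Define
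$$R(\xi)=\min\{x_3:(\xi,x_3)/\bar D(\xi)\in L\}.$$
Then $R\ge\bar D$. Also $D(\xi,x_3)\le\bar D(\xi)$, with equality exactly when $x_3\ge R(\xi)$. Thus the Farrell measure ignores the third input beyond $R(\xi)$.

The cones over the edges $F$ of $\bar L$ divide the positive quadrant into sectors $S_F$. On $S_F$, the function $\bar D$ is linear, and $R$ is convex and piecewise linear. Across sectors, $R$ is continuous and homogeneous of degree one. These facts hold because $\min\{x_3:(\xi,x_3)\in L\}$ is a polyhedral convex function on $\bar L$.

Let $\Lambda_F$ be the largest absolute value of a partial derivative of $R$ on the linear pieces in $S_F$. Define $c_F>0$ as follows.

- If $F$ is unbounded, put $c_F=1/(1+\Lambda_F)$.
- If $F$ has endpoints $b,b'$, then $\bar D(\xi)=w^T\xi$ on $S_F$ with $w>0$. Let $\Gamma_F$ be the sum of the absolute values of the entries of the inverse of the $2\times2$ matrix $(b,b')$. Put $c_F=\min\{w_1,w_2\}/(\Lambda_F+\Gamma_F)$.

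At each vertex $b$ of $\bar L$, let $\varepsilon(b)$ be the smaller of the two numbers $c_F$ with $b\in F$. Extend $\varepsilon$ linearly to the sector of each bounded edge. On the sector of an unbounded edge with vertex $b$, put $\varepsilon=\varepsilon(b)\bar D$. Now define
$$D_3(x)=D(x)+\varepsilon(\xi)\max\Bigl\{0,\ 1-\frac{R(\xi)}{x_3}\Bigr\}.$$
Define $D_1$ and $D_2$ by interchanging the roles of the inputs, and set
$$\theta(x;L)=\frac3{D_1(x)+D_2(x)+D_3(x)}.\tag{5}$$

**Theorem 2.** *For $m\le3$, under each type of returns to scale, there is a units invariant Färe–Lovell measure that is computed exactly by a number of linear programmes independent of $n$ and $s$. In particular, it is computable in polynomial time. For $m=3$ it is given by (5).*

The proof is in Appendix A.

**Remark 3.** Take two DMUs with equal outputs and with inputs $(1,2,1)$ and $(2,1,1)$. The vector $x=(1.5,1.5,2)$ has Farrell score one, although its third input can be halved. Here $R=\bar D$ and $\varepsilon=\bar D/7$. One finds $D_1(x)=D_2(x)=1$ and $D_3(x)=15/14$, so (5) gives $42/43$.

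### 4.3. A general upper bound

**Theorem 3.** *For every $m$ and each type of returns to scale, there is a units invariant Färe–Lovell measure that can be computed exactly*

*(a) in polynomial time with an NP oracle;*

*(b) in time $\ell^{O(s)}$ without an oracle.*

The measure is radial, with a lower bound on the multipliers. The point of the proof, given in Appendix A, is to choose this bound as a function of $L$ alone. Theorems 1–3 together give the following answer to the question of Russell and Schworm (2009).

**Corollary 1.** *Fix the number $m$ of inputs and a type of returns to scale, and let the number of outputs be unrestricted. A Färe–Lovell measure that can be evaluated in polynomial time exists if and only if $m\le3$ or $\mathrm P=\mathrm{NP}$.*

Polynomial time is also attainable for each fixed $s$. By Theorem 1(b), when $m\ge4$ the exponent cannot be made independent of $s$ in the sense stated there, unless $\mathrm{FPT}=\mathrm W[1]$.

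## 5. Extensions

### 5.1. Measures that depend on the whole data set

Theorem 1 needs the score to depend on the data only through $L$. Without this requirement, one can take the multiplier bound in Theorem 3 from the number of digits in the data and obtain (I), (SM), and (H) in polynomial time. The resulting score can be almost one for plainly inefficient units. We show that this defect is unavoidable.

**Theorem 4.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $m\ge4$ and a type of returns to scale. Let $\theta$ depend on the data in any way, satisfy (N) with one constant for all data sets, and be evaluable in polynomial time. Then for every polynomial $p$ with positive integer coefficients there is a data set, with inputs in $[1,3]$, and an observed unit such that*
$$\min_{\hat x\in\operatorname{Eff}L}\|x_o-\hat x\|_\infty\ge1\qquad\text{and}\qquad\theta>1-2^{-p(n)}.$$

*Proof.* Suppose the claim fails for some $p$. Evaluate $\theta$ on $\mathcal D_\eta$ with $\eta=2^{-p(n)}/(16C)$, noting that $n$ does not depend on $\eta$.

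If there is no clique, the input set is $L_0$. Every efficient vector of $L_0$ has fourth input one, and so is at distance at least one from $x_o$. Hence the answer is at least $2^{-p(n)}/2$. If there is a clique, the answer is at most $2^{-p(n)}/8$. This decides the clique problem in polynomial time. For $m>4$, add inputs as in Theorem 1. ∎

**Remark 4.** The axioms themselves do not force such scores. The measure $\max_{\hat x\in\operatorname{Eff}L}\min_i\hat x_i/x_i$ has (I), (M), and (H), and gives $x_o$ a score of at most $1/2$ in $L_0$.

### 5.2. Graph measures

A graph measure $\theta(x,y)$ scores inputs and outputs together, and may depend on the data in any way. We work under VRS, with $m,s\ge1$ and $d=m+s$. Indication now refers to Pareto–Koopmans efficiency in $\mathcal T$, and monotonicity to inputs and outputs. Following Halická et al. (2024), homogeneity means that, for fixed $\alpha<0<\beta$,
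$$\theta(\mu^\alpha x,\mu^\beta y)=\mu\,\theta(x,y)$$
for positive units of $\mathcal T$ and $0<\mu\le1$.

Use the coordinates $z=(x,-y)$, so that $\mathcal T=\operatorname{conv}\{z_j\}+\mathbb R^d_+$. A *programme-based model* receives the evaluated unit, the number $n$, and the minimum, maximum, mean, and standard deviation of each variable. It then solves a sequence of programmes of two kinds:

- an *envelopment programme* minimises a quasi-convex function of $z$ over the intersection of $\mathcal T$ with a convex set;
- a *multiplier programme* minimises a function of $(w,w_0)$ over the inequalities $w^Tz\ge w_0$ valid for $\mathcal T$, subject to further constraints on $(w,w_0)$.

Each programme may depend in any way on the information received so far. The solver reports infeasibility or returns an optimal $z$ or $(w,w_0)$; we assume that one of these is possible. The model must output the correct score whichever optimal solutions are returned.

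This class contains the general scheme of Halická et al. (2024) with all the directions in their tables, its second phase, and the usual slacks-based models. It excludes algorithms that inspect other DMUs individually.

**Theorem 5.** *Let $d\ge4$, and let a programme-based model compute a graph measure with indication, monotonicity, and homogeneity on all positive data. If some $(d-2)$-dimensional polytope has $\nu$ vertices and $f$ facets, then on some data set with $n=\nu+6$ the model solves at least $f/d$ programmes. In particular, in the worst case it solves*

*(a) at least $2^{d-2}/d$ programmes with $n=2d+2$;*

*(b) $\Omega(n^{\lfloor d/2\rfloor-1})$ programmes for each fixed $d$.*

The proof is in Appendix A. It uses no complexity assumption. Already with two inputs and two outputs, no fixed number of phases gives a programme-based model all three properties.

## 6. Conclusions

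Indication, monotonicity, and homogeneity are logically compatible on DEA technologies, and any two are easy to obtain. For input measures on positive data, the cost of the third changes abruptly with the number of inputs. A bounded number of linear programmes suffices for three inputs. For four inputs and an unrestricted number of outputs, every such measure is NP-hard to evaluate. For graph measures, models of the customary kind need exponentially many programmes in the worst case. This helps to explain why the path-based models keep homogeneity or the translation property at the expense of indication, while the slacks-based models make the opposite choice.

Three questions remain open.

- Our reduction uses data with polynomially many digits. We do not know whether Theorem 1 holds for data consisting of small integers.
- Theorem 5 does not cover algorithms that read individual observations. It would be interesting to know whether a graph measure with the three properties can be computed in strongly polynomial time, given an oracle for linear programming.
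- The constants in (5) were chosen to keep the proof short. Larger corrections may discriminate better in applications.

## Appendix A. Proofs of selected results

**Proof of Lemma 5.** We may ignore the redundant DMU $(x_o,y_o)$. Under VRS, $Y\lambda\ge y_o$ is equivalent to $A\lambda=0$. The intensities of each block are then zero or a positive multiple of the intensities representing a point of $P$ or $Q$, respectively. The attainable vectors $X\lambda$ therefore form the convex hull in (4).

The other input sets lie between the VRS and CRS input sets, so it remains to show that these two coincide. Let $\lambda\ge0$ satisfy $Y\lambda\ge y_o$, and put $\sigma=\mathbf 1^T\lambda$. The paired outputs give
$$\|A\lambda\|_\infty\le(B+1)(\sigma-1),$$
and in particular $\sigma\ge1$.

Decompose $\lambda$ in the pointed polyhedron $\{\zeta\ge0:A\zeta=A\lambda\}$ as $\lambda=\lambda'+\lambda''$. Here $\lambda'\ge0$ satisfies $A\lambda'=0$, and $\lambda''$ is a convex combination of vertices. A vertex has at most $q$ non-zero entries. By Cramer's rule, each is at most $q!B^q\|A\lambda\|_\infty$. Hence
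$$\mathbf 1^T\lambda''\le H(\sigma-1).$$

Put $\sigma'=\mathbf 1^T\lambda'$. If $\sigma'\ge1$, then $\lambda'/\sigma'$ is feasible under VRS and uses at most $X\lambda$.

If $\sigma'<1$, add the weight $1-\sigma'$ on the DMU $a$ to $\lambda'$. The result is feasible under VRS and uses $X\lambda'+(1-\sigma')a$. Every DMU has inputs at least $a-\rho M\mathbf 1$. Since $\rho MH=1$ and $a\ge\mathbf 1$,
$$X\lambda''\ge(\sigma-\sigma')a-(\sigma-1)\mathbf 1\ge(1-\sigma')a.$$
So this solution, too, uses at most $X\lambda$. ∎

**Proof of Theorem 2.** Let $m=3$. The construction depends only on $x$ and $L$, and the initial rescaling makes it units invariant. The function $\varepsilon$ is positive, continuous, and homogeneous of degree one. Hence $D_3$ is positive, continuous, and homogeneous of degree one, and (H) follows.

*Strict monotonicity.* As a function of $x_3$, the function $D$ is concave, is below $\bar D(\xi)$ for $x_3<R(\xi)$, and equals $\bar D(\xi)$ afterwards. It is therefore strictly increasing up to $R(\xi)$. Beyond this point the added term is strictly increasing. So $D_3$ is strictly increasing in $x_3$.

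Next we show that $D_3$ is non-decreasing in $\xi_1$ and $\xi_2$. Along lines parallel to these axes it is continuous and piecewise smooth, so it suffices to check derivatives. Where $x_3\le R(\xi)$, it equals $D$. Where $x_3>R(\xi)$ and $\xi\in S_F$,
$$\partial_iD_3=\partial_i\bar D+\Bigl(1-\frac R{x_3}\Bigr)\partial_i\varepsilon-\frac\varepsilon{x_3}\,\partial_iR,\qquad i=1,2.$$
Here $\varepsilon/x_3\le c_F$, because $\varepsilon\le c_F\bar D$ and $x_3>R\ge\bar D$.

If $F$ is bounded, then $|\partial_i\varepsilon|\le c_F\Gamma_F$. Hence
$$\partial_iD_3\ge w_i-c_F(\Gamma_F+\Lambda_F)\ge0.$$
If $F$ is unbounded, we may assume that $\bar D=\xi_2$ on $S_F$. Then $\partial_1\bar D=\partial_1\varepsilon=0$, and $\partial_1R\le0$ by free disposability. So $\partial_1D_3\ge0$. Also $\partial_2\varepsilon\ge0$, so $\partial_2D_3\ge1-c_F\Lambda_F\ge0$.

Each $D_i$ is thus non-decreasing in all inputs and strictly increasing in input $i$. This proves (SM).

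*Indication.* Let $x$ be efficient, so that $D(x)=1$. If $x_3>R(\xi)$, then $\bar D(\xi)=1$, and $(\xi,R(\xi))\in L$ dominates $x$, a contradiction. Hence $D_3(x)=1$, and likewise $D_1(x)=D_2(x)=1$. Any other vector of $L$ is dominated by an efficient one, and scores below one by (SM).

*Computation.* The scaling factors and the values $D(x)$, $\bar D(\xi)$, and $R(\xi)$ each take one linear programme. To find $\varepsilon(\xi)$, we need an edge containing $\xi/\bar D(\xi)$, its neighbouring edges, and their constants $\Lambda_F$.

At a boundary point $b$ of $\bar L$, the supporting price vectors normalised by $w^Tb=1$ form a segment, possibly a single point. Linear programming duality describes this segment by a linear system. Minimising and maximising $w_1$ over it gives the normals of the edges through $b$. Given a normal, two further programmes give the endpoints of the edge or detect that it is unbounded. Repeating these steps at the endpoints gives the neighbouring edges.

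On $S_F$ write $R(\xi)=\xi_2\varphi(\xi_1/\xi_2)$ with $\varphi$ convex. The partial derivatives of $R$ are $\varphi'(u)$ and $\varphi(u)-u\varphi'(u)$, where $u=\xi_1/\xi_2$. Both are monotone in $u$. For a bounded edge, $\Lambda_F$ is therefore attained on a linear piece next to an endpoint. For the unbounded edge with $\bar D=\xi_2$, the first derivative is non-positive and non-decreasing, and the second is positive and non-increasing. So $\Lambda_F$ is attained on the piece next to the vertex. The other unbounded edge is symmetric.

The gradient on such a piece is determined by the value of $R$ at the vertex and its one-sided derivative along $F$. The latter is a directional derivative of the value of a linear programme with respect to its right-hand side. It is found by one linear programme over the dual optimal set. Altogether, a bounded number of programmes of polynomial size suffices.

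*Fewer inputs.* For $m=2$, apply (5) to the polyhedron $L\times[1,\infty)$ at the point $(x,D(x))$. This preserves (I), (SM), (H), and units invariance. For $m=1$, use the Farrell measure. ∎

**Proof of Theorem 3.** Rescale the inputs so that $\min_Lx_i=1$ for each $i$, and normalise the non-negative facet normals of $L$ to have sum one. We first choose a number $\delta\in(0,1]$, depending only on the rescaled $L$, that bounds all their non-zero components from below.

If $L$ has an irrational vertex, take the least such component. This case does not arise for rational data. Otherwise, let $b\ge1$ be the least integer such that every coordinate of every vertex, in lowest terms, has numerator and denominator at most $2^b$.

A facet normal is determined, up to scale, by $m-1$ independent equations. Each has the form $w_i=0$ or $w^T(v-v')=0$ for two vertices $v,v'$. After clearing denominators, the coefficients are integers of absolute value at most $2^{3mb}$. By Cramer's rule, we may take
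$$\delta=2^{-3m^2b}/m!.$$
Put $W=\{w:\mathbf 1^Tw=1,\ w\ge(\delta/m)\mathbf 1\}$ and
$$\theta(x;L)=\max_{w\in W}\ \frac{\min_{x'\in L}w^Tx'}{w^Tx}.$$
Property (H) and units invariance are immediate. Property (SM) holds because $W$ is compact and consists of positive vectors.

On $L$ we have $\theta\le1$, with equality exactly when some $w\in W$ supports $L$ at $x$. In that case $x$ is efficient. Conversely, let $x$ be efficient. For each $i$, some facet through $x$ has a normal with positive $i$-th component, since otherwise input $i$ could be reduced. The average of these $m$ normals lies in $W$ and supports $L$ at $x$. This proves (I).

Given $b$, the score is the value of one linear programme, obtained by normalising $w^Tx=1$ and dualising the inner minimum. It remains to compute $b$.

Every vertex of $L$ is the image of a basic feasible solution of the constraints on $\lambda$. Hence $b$ is polynomially bounded in $\ell$. Whether a point $v\in L$ is a vertex can be tested by maximising each coordinate of $\zeta$ subject to $v\pm\zeta\in L$. The question whether $b$ exceeds a given integer is therefore in NP, with a vertex as the certificate. This proves (a). There are at most $(n+s+1)^{s+1}$ basic solutions, and enumerating them proves (b). ∎

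**Proof of Theorem 5.** Place an affine copy $S$ of the polytope in the hyperplane $\{p\in\mathbb R^{d-1}:\mathbf 1^Tp=1\}$, so that its relative interior contains the unit vectors. In the coordinates $z$, take the following DMUs:

- the origin, and the points $(p,0)$ for the vertices $p$ of $S$;
- two copies of the evaluated unit $z_o=(0,\dots,0,1)$;
- the points $2\cdot\mathbf 1$ and $3\cdot\mathbf 1$;
- one point that exceeds all the others in every coordinate.

A common translation makes all inputs and outputs positive. We suppress it in the notation.

The cone over $S$ contains $\mathbb R^{d-1}_+$. The tangent cone of $\mathcal T$ at $z_o$ is therefore $\operatorname{cone}(S)\times\mathbb R$, and $z_o$ lies on $f$ facets of $\mathcal T$. The origin dominates $z_o$, so its score $\theta_0$ is less than one. Every coordinate of $z_o$, $2\cdot\mathbf 1$, and $3\cdot\mathbf 1$ lies strictly between the minimum and maximum of that coordinate in the data.

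Run the model, and mark at most $d$ facets of $\mathcal T$ for each programme, as follows.

For an envelopment programme, consider the convex set of points that satisfy the additional constraints and have a strictly better objective value than the returned solution. If the programme is infeasible, take the constraint set itself. This set misses $\mathcal T$. By Helly's theorem, it misses the intersection of at most $d$ facet half-spaces. Mark these facets.

For a multiplier programme, the returned inequality, if there is one, follows from at most $d$ facet inequalities by linear programming duality. Mark these facets.

Every answer remains correct for any technology $\mathcal T'\supseteq\mathcal T$ that satisfies the marked inequalities. Indeed, an envelopment solution stays feasible and no better point appears. A returned inequality stays valid, while the set of valid inequalities can only shrink. Infeasible programmes stay infeasible.

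Suppose that fewer than $f/d$ programmes were solved. Then some facet $\Phi$ through $z_o$ is unmarked. Arbitrarily close to $z_o$ there is a point $\hat z$ that violates the inequality of $\Phi$ and no other facet inequality. To find it, move a nearby point of the relative interior of $\Phi$ slightly outwards.

Replace the second copy of $z_o$ by $\hat z$. Adjust the DMUs $2\cdot\mathbf 1$ and $3\cdot\mathbf 1$ so that the sum and the sum of squares of each coordinate are unchanged. Since $2\ne3$, this is possible by a small adjustment, which keeps both points in the interior of $\mathcal T$. All the statistics given to the model are unchanged.

The new technology $\mathcal T'$ contains $\mathcal T$ and satisfies all marked inequalities. The solver may therefore repeat its answers, and the score of $z_o$ in the new data set must again be $\theta_0$.

However, $\hat z$ is the only DMU that violates the inequality of $\Phi$. It is therefore the only DMU minimising the non-negative linear function that defines $\Phi$, and so it is efficient in $\mathcal T'$. Fix $\mu\in(0,1)$ with $\mu>\theta_0$, and write $\hat z=(\hat x,-\hat y)$. If $\hat z$ is close enough to $z_o$, then $\mu^\alpha\hat x\ge x_o$ and $\mu^\beta\hat y\le y_o$. The three properties give
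$$\theta(x_o,y_o)\ge\theta(\mu^\alpha\hat x,\mu^\beta\hat y)=\mu>\theta_0,$$
a contradiction.

For (a), use the cross-polytope, which has $2(d-2)$ vertices and $2^{d-2}$ facets. For (b), use the cyclic polytope, which has $\Theta(\nu^{\lfloor d/2\rfloor-1})$ facets in dimension $d-2$ (Ziegler, 1995). ∎
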